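# Negative Momentum without Taking Turns

Claude

*Autonomous unpublished manuscript*

## Abstract

On bilinear games, negative momentum converges when the two players strictly alternate and diverges when they move together. We ask what happens when nobody enforces an order, and a random set of players moves at each step. In mean square, the method then diverges on bilinear games for every step-size and every momentum in $(-1,1)$. Its sample paths behave in the opposite way. If no two players are perfectly synchronized, a momentum tending to $-1$ makes the last iterate converge almost surely in every smooth monotone game, with any number of players. Under an error bound, constant parameters suffice and the rate is linear. For two-player bilinear games and small step-sizes, we compute the exact momentum threshold. It equals $-1/3$ when a coin decides who moves.

## 1 INTRODUCTION

Gradient methods tend to rotate around the equilibria of adversarial games. Gidel et al. (2019) found that a negative momentum damps this rotation on bilinear games, provided that the players alternate. Zhang and Yu (2020) completed the picture by showing that no momentum rescues simultaneous updates. More recently, Shugart, Wang and Altschuler (2026) proved convergence of the alternating method on all smooth convex-concave problems.

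Alternation is a strong form of coordination. It rules out players who miss an update or run on their own clocks, and it raises the following question.

*Does negative momentum need the players to take turns, or only to be out of step?*

We keep the heavy-ball update unchanged and draw the set of moving players at random. It turns out that being out of step is enough, however rarely it happens. Our contributions are the following.

- We show in §3 that random play diverges exponentially in mean square on bilinear games, for all step-sizes and all momenta in $(-1,1)$.
- We show in §4 that it nevertheless converges almost surely in all smooth monotone $n$-player games, as soon as no two players always move together. With constant parameters, this condition on the schedule is necessary and sufficient for linear convergence on games with an error bound. To our knowledge, global convergence of negative momentum without strong monotonicity was known only for two alternating players in a zero-sum game.
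- We determine in §5 how negative the momentum must be on a two-player bilinear game (Table 1).

| Order of play | Momentum | $\Delta_t\to0$ a.s. | $\mathbb E\Delta_t\to0$ | Source |
|---|---|---|---|---|
| Simultaneous | any | no | no | Zhang and Yu (2020) |
| Alternating | $\beta<0$ | yes | yes | Zhang and Yu (2020) |
| One random player | $\beta>-1/3$ | no | no | Thms. 1 and 4 |
| One random player | $\beta<-1/3$ | **yes** | **no** | Thms. 1 and 4 |
| Simultaneous, but one player skips with probability $\pi\in(0,1)$ | $\beta<-1+\frac{2\pi}{4-\pi}$ | **yes** | **no** | Thms. 1 and 4 |

*Table 1: Bilinear games with a common momentum $\beta\in(-1,1)$ and a small step-size. Here $\Delta_t$ is the squared distance to the equilibria.*

**Outline.** §2 defines the games and the method. §3 treats mean-square behavior, §4 general monotone games and §5 bilinear games. §6 discusses related work. All omitted proofs are in Appendices A and B.

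## 2 BACKGROUND

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\mathbb E_t$ is the expectation given the history up to the $t$-th iterate. A superscript $+$ denotes the next iterate. The positive constants $c$ and $C$ may change from line to line.

**Smooth monotone games.** Player $i\in\{1,\dots,n\}$ controls $w_i\in\mathbb R^{d_i}$ and minimizes a loss $\mathcal L_i(w)$, where $w=(w_1,\dots,w_n)\in\mathbb R^d$. The vector field of the game is $v=(v_1,\dots,v_n)$, with $v_i=\nabla_{w_i}\mathcal L_i$. We call the game *smooth monotone* if $v$ is $L$-Lipschitz, has at least one zero, and satisfies
$$\langle v(w)-v(w'),w-w'\rangle\ge0\qquad\text{for all }w,w'.$$
The zeros of $v$ then form the set $W^*$ of Nash equilibria, and we write $\Delta_t=\operatorname{dist}(w_t,W^*)^2$.

The game has *condition number at most* $\kappa\ge1$ if it satisfies the error bound
$$\|v(w)\|\ge (L/\kappa)\operatorname{dist}(w,W^*)\qquad\text{for all }w.$$
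Some finite $\kappa$ works whenever $v$ is affine or strongly monotone. In particular, bilinear games are included.

**Momentum with random turns.** A *schedule* is the law of a random vector $\xi\in\{0,1\}^n$ with $p_i:=\mathbb P(\xi_i=1)>0$ for all $i$. We set $p=\min_ip_i$. At each step an independent copy $\xi_t$ is drawn, and every player with $\xi_{i,t}=1$ performs
$$u_{i,t+1}=\beta_iu_{i,t}-\eta_iv_i(w_t),\qquad w_{i,t+1}=w_{i,t}+u_{i,t+1}.\tag{1}$$
The other players keep both $w_i$ and $u_i$. Thus $u_i$ is the last displacement of player $i$. We take $\eta_i>0$, $\beta_i\in(-1,1)$ and, unless stated otherwise, $u_0=0$.

A schedule is *separating* if $\mathbb P(\xi_i\ne\xi_j)>0$ for all $i\ne j$. Drawing one player at random is separating, and it describes players on independent Poisson clocks. Simultaneous play in which updates are lost independently with a small probability is also separating.

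## 3 DIVERGENCE IN MEAN SQUARE

We start with an exact identity. Let $b_i=\beta_iu_i-\eta_iv_i(w)$ be the move that player $i$ would make if selected, and define
$$H=\sum_{i=1}^n\frac{(1-\beta_i)\|w_i\|^2+2\beta_i\langle w_i,u_i\rangle}{p_i\eta_i}.$$

**Proposition 1.** *For every game and every schedule,*
$$\mathbb E_tH_{t+1}=H_t-2\langle v(w_t),w_t\rangle+\sum_{i=1}^n\frac{1+\beta_i}{\eta_i}\|b_{i,t}\|^2.\tag{2}$$

*Proof.* Player $i$ moves with probability $p_i$. The move changes the $i$-th numerator by $2\langle w_i,b_i-\beta_iu_i\rangle+(1+\beta_i)\|b_i\|^2$, and $b_i-\beta_iu_i=-\eta_iv_i(w)$. ∎

In bilinear games, and more generally in network zero-sum games, $v(w)=Mw$ with $M$ antisymmetric. The middle term of (2) then vanishes, so $\mathbb EH_t$ can only increase.

**Theorem 1.** *Let $v(w)=Mw$ with $M$ antisymmetric and invertible. For every schedule, all $\eta_i>0$ and all $\beta_i\in(-1,1)$, there are $c>0$ and $\rho>1$ such that*
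$$\mathbb E\Delta_t+\mathbb E\Delta_{t+1}\ge c\rho^t\Delta_0\qquad\text{for all }t.$$

For two-player bilinear games invertibility is no restriction, because the kernel components never move. The schedule $\xi\equiv(1,1)$ gives back the divergence of simultaneous updates, which has the following consequence.

**Corollary 1.** *If the schedule is not separating, there are a smooth monotone game with $\kappa=1$ and an initial point for which $(w_t)$ is almost surely unbounded, for all $\eta_i>0$ and $\beta_i\in(-1,1)$.*

*Proof.* Suppose that $\xi_i=\xi_j$ almost surely. Let $x$ be a coordinate of $w_i$ and $y$ a coordinate of $w_j$, and give these two players the losses $xy$ and $-xy$. For every other coordinate, add half its square to the loss of its owner. At its update times, $(x,y)$ follows the deterministic simultaneous method. By Thm. 1, it is unbounded if $(x_0,y_0)\ne0$. ∎

## 4 NEGATIVE MOMENTUM IN MONOTONE GAMES

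Identity (2) also suggests why typical trajectories may behave differently. At $\beta_i=-1$, on a bilinear game, $H_t$ is a martingale. A gambler who keeps staking a fixed fraction of their fortune on fair bets loses everything in the limit, although the expected fortune stays constant. Negative momentum makes the bets almost fair, and the random order keeps them from stopping.

Our two main theorems make this rigorous. All players use the same step-size $\eta$ and the same momentum $\beta$.

**Theorem 2.** *Fix the dimensions $d_i$, a separating schedule, $\kappa\ge1$ and $q\in(0,1)$. There are $\varepsilon_0,c,C>0$, depending only on these data, such that the following holds. If*
$$\beta=-1+\varepsilon,\qquad0<\varepsilon\le\varepsilon_0,\qquad0<\eta\le\varepsilon^2/L,$$
*then for every smooth monotone game with condition number at most $\kappa$ and every $w_0$,*
$$\mathbb E[\Delta_t^q]\le Ce^{-c\eta^2L^2t}\Delta_0^q.$$
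*Moreover, almost surely, $w_t$ converges at a linear rate to a Nash equilibrium.*

By Thm. 1, the range of $q$ cannot include $1$. By Cor. 1, the assumption on the schedule cannot be weakened. Taking $q=1/2$ shows that, on a bilinear game, the expected distance decays exponentially while the expected squared distance blows up.

The error bound can be removed by letting the momentum tend to $-1$. One choice of parameters then works for all games, dimensions, Lipschitz constants and separating schedules.

**Theorem 3.** *For $k=1,2,\dots$ in turn, run $k\,64^k$ steps of (1) with $\eta=8^{-k}$ and $\beta=-1+2^{-k}$, without resetting the state. For every smooth monotone game, every separating schedule and every $w_0$, the iterates $w_t$ converge almost surely to a Nash equilibrium.*

The difficulty in both proofs is that the bets could stop. For example, on $\min_\theta\max_\varphi\theta^\top\varphi$ over $\mathbb R^2\times\mathbb R^2$, some orbits of the gradient flow keep $\theta^\top\varphi=0$ forever. Along them, the identity of the mover has no first-order effect on the distance.

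Lemma 3 shows that the iterates cannot stall in this way. If they stayed near a sphere, monotonicity would force $v$ to be linear and antisymmetric on the set they visit. The random moves would then generate a compact group of linear maps. For a separating schedule, this is possible only if $v$ vanishes on that set.

## 5 BILINEAR SMOOTH GAMES

The constants of Thm. 2 come from a compactness argument. For the game
$$\min_\theta\max_\varphi\ \theta^\top A\varphi,\tag{3}$$
we can give an explicit threshold that does not depend on $A$ or on the dimension. In the singular bases of $A$, the method splits into *modes* $(x_t,y_t)\in\mathbb R^2$, one for each singular value $\sigma>0$, and $\Delta_t$ is the sum of their squared norms. Let $\eta=\sqrt{\eta_1\eta_2}$, let $\chi=\mathbb P(\xi_1\ne\xi_2)$, and set
$$\Gamma=p_2\frac{1+\beta_1}{1-\beta_1}+p_1\frac{1+\beta_2}{1-\beta_2}-\frac\chi2 .$$

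**Theorem 4.** *Let $\chi>0$ and $\beta_1,\beta_2\in(-1,1)$. There is $c>0$ such that every mode with $\eta\sigma\le c$ and $(x_0,y_0)\ne0$ satisfies, almost surely,*
$$\limsup_{t\to\infty}\frac1t\log(x_t^2+y_t^2)=\frac{\Gamma\,\eta^2\sigma^2}{2(1-\beta_1)(1-\beta_2)}+O(\eta^3\sigma^3).$$
*The constants depend only on the schedule and the momenta. Consequently, when $\eta\sigma_{\max}(A)$ is small enough:*

- *if $\Gamma<0$, then $\Delta_t=O\big(e^{-c'\eta^2\sigma_{\min}^2(A)t}\big)$ almost surely, where $c'>0$ and $\sigma_{\min}(A)$ is the smallest positive singular value;*
- *if $\Gamma>0$ and $\Delta_0>0$, then $\Delta_t$ is almost surely unbounded.*

The convergent rate has the same order as the rate of Gidel et al. (2019) for strict alternation.

**One player at a time.** Here $\chi=p_1+p_2=1$. With a common momentum, $\Gamma<0$ if and only if $\beta<-1/3$, whatever the bias of the coin.

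**Momentum for one player only.** Gidel et al. (2019) prove convergence of alternating play for $(\beta_1,\beta_2)=(-\frac12,0)$. If a fair coin chooses the mover, then $\Gamma=\frac16$, and this pair diverges for small step-sizes. More generally, suppose that one player moves at a time and $\beta_2=0$. Then some $\beta_1$ gives $\Gamma<0$ if and only if $p_1<1/2$. The negative momentum must be given to the player who moves less often.

**Lost updates.** Suppose that play is simultaneous, except that one player skips each step with probability $\pi$. With a common momentum, $\Gamma<0$ if and only if $1+\beta<2\pi/(4-\pi)$. An arbitrarily small rate of lost updates can therefore turn divergence into convergence.

## 6 RELATED WORK

**Momentum in games.** The closest results are those of Gidel et al. (2019), Zhang and Yu (2020), and Shugart, Wang and Altschuler (2026), described in §1. Zhang et al. (2021) study simultaneous negative momentum on strongly monotone games, and Feng et al. (2025) derive continuous-time models for simultaneous and alternating play. All of these use a deterministic order. Complex momentum (Lorraine et al., 2022) and negative step-sizes (Shugart and Altschuler, 2025) make simultaneous play converge by modifying the update. Here the update is the ordinary heavy-ball step.

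**Random players.** Jelassi et al. (2020) bound the error of the averaged iterate of extragradient with player sampling. Hsieh et al. (2020) obtain almost sure last-iterate convergence under noise, using extragradient with two step-sizes. Sebbouh et al. (2022) toss a coin between descent and ascent when the objective is strongly concave in the second variable. These analyses treat randomness as an error to be controlled. In our setting it causes the convergence, and Thm. 1 excludes any proof by mean-square contraction. Mitliagkas et al. (2016) use negative momentum against stale gradients in minimization, whereas our gradients are never stale.

**Stability of random systems.** Stabilization by noise, and the gap between almost sure and moment stability, are classical (Arnold et al., 1983; Khasminskii, 2012). Our proofs borrow several other ideas.

- Compact groups appear as the degenerate case for random matrix products in Furstenberg (1963).
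- The linearity of a monotone flow on its limit sets goes back to Dafermos and Slemrod (1973). Lemma 3 uses a quantitative analogue for occupation measures.
- The angular averaging in Thm. 4 is the standard method for small-noise Lyapunov exponents (see Pastur and Figotin, 1992).
- The shifted iterate $z$ below is standard for the heavy-ball method (Ghadimi et al., 2015).
- The last step in the proof of Thm. 3 is the quasi-Fejér argument of Combettes and Pesquet (2015).

## 7 CONCLUSION

For almost sure convergence, negative momentum does not need alternation. Among schedules drawn independently at each step, it is enough that no two players are perfectly synchronized, and this holds in all smooth monotone games. For mean-square convergence on bilinear games with constant parameters, no such schedule works.

Some quantitative questions remain open. The constants of Thm. 2 are not explicit, and we do not know how $\varepsilon_0$ must depend on $\kappa$ and on the dimension. Thm. 3 gives no rate. Thm. 4 does not cover large step-sizes or decide the case $\Gamma=0$.

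## A LEMMAS AND DEFINITIONS

In this appendix all players use the same $\eta$ and $\beta=-1+\varepsilon$, with $0<\varepsilon<1$. Define the block-diagonal matrices
$$P=\operatorname{diag}(p_iI_{d_i}),\qquad D=\operatorname{diag}\big((\xi_i/p_i)I_{d_i}\big).$$
They satisfy $\mathbb ED=I$ and $\mathbb ED^2=P^{-1}$. Let $\mathcal D$ be the finite set of values that $D$ takes with positive probability.

**Normalization.** Replace $(w,u)$ by $(P^{-1/2}w,P^{-1/2}u)$, and $v$ by $L^{-1}P^{1/2}v(P^{1/2}\,\cdot)$. The new field is monotone and $1$-Lipschitz, and it is still the field of a game. Player $i$ now has step-size $(1-\beta)h/p_i$, where
$$h=\frac{\eta L}{1-\beta}\in[\eta L/2,\ \eta L].$$
The error bound, when assumed, holds with constant $\mu_0=p/\kappa$. Distances change by bounded factors. Lemmas 1 and 3 and the proofs of Thms. 2 and 3 use this normalization.

For an equilibrium $w^*$, define
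$$a=\frac{-\beta}{1-\beta},\qquad z=w-au,\qquad e=u+hP^{-1}v(w),\qquad V=\|z-w^*\|^2+\varepsilon^{-2}\|e\|^2.$$
Then $0<a<\frac12$ and $1-2a\le\varepsilon$. Substituting in (1) gives
$$z^+=z-hDv(w).\tag{4}$$

The first lemma says that $V$ is almost a supermartingale.

**Lemma 1.** *There are $\varepsilon_1,C>0$, depending only on $p$, such that the following holds for $\varepsilon\le\varepsilon_1$, $h\le\varepsilon^2$ and every state $(w,u)$. We have $\|v(w)\|^2\le\|w-w^*\|^2\le8V$, and*
$$\mathbb E\|e^+\|^2\le(1-p\varepsilon/4)\|e\|^2+C\varepsilon^3h^2V,\tag{5}$$
$$\mathbb EV^+\le(1+C\varepsilon h^2)V-2h\langle v(w),w-w^*\rangle-\frac{p}{8\varepsilon}\|e\|^2.\tag{6}$$

*Proof.* Take $w^*=0$ and write $v=v(w)$. Since $w=z+ae-ahP^{-1}v$ and $\|v\|\le\|w\|$, we have $\|w\|\le2\|z\|+\|e\|$ when $h\le p$. This gives the first claim.

A moving player has $u_i^+=\beta e_i-hv_i/p_i$. Hence $\|w^+-w\|\le\|e\|+h\|v\|/p$, and
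$$e^+=Be+hP^{-1}(v(w^+)-v),$$
where $B$ multiplies the blocks of the moving players by $\beta$. Since $1-\beta^2\ge\varepsilon$, we have $\mathbb E\|Be\|^2\le(1-p\varepsilon)\|e\|^2$. By Young's inequality,
$$\mathbb E\|e^+\|^2\le(1+p\varepsilon/2)(1-p\varepsilon)\|e\|^2+C\varepsilon^{-1}\big(h^2\|e\|^2+h^4\|v\|^2\big).$$
With $h\le\varepsilon^2$, this yields (5).

Next, (4) and $z=w-ae+ahP^{-1}v$ give
$$\mathbb E\|z^+\|^2=\|z\|^2-2h\langle v,w\rangle+2ah\langle e,v\rangle+(1-2a)h^2\langle v,P^{-1}v\rangle.$$
The third term is at most $\frac p{8\varepsilon}\|e\|^2+\frac{2\varepsilon h^2}{p}\|v\|^2$, and the fourth is at most $\varepsilon h^2\|v\|^2/p$. Adding $\varepsilon^{-2}$ times (5) gives (6). ∎

The second lemma is an elementary inequality of Turán's type. Its constant does not depend on the frequencies.

**Lemma 2.** *Let $\phi(s)=\sum_{l=1}^rc_l\lambda_l^s$ with $|\lambda_l|=1$. For every integer $\ell\ge r$,*
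$$|\phi(0)|^2\le\frac{C_r}{\ell}\sum_{s=1}^\ell|\phi(s)|^2,$$
*where $C_r$ depends only on $r$.*

*Proof.* For an integer $1\le s\le\ell/r$, expand $\prod_l(1-\lambda_l^{-s}x)=1+\sum_{j=1}^r\gamma_jx^j$. Then $\sum_j|\gamma_j|\le2^r$. This polynomial vanishes at each $\lambda_l^s$, so $\phi(0)=-\sum_j\gamma_j\phi(js)$. Therefore $|\phi(0)|^2\le4^r\sum_{j=1}^r|\phi(js)|^2$. Summing over $s$ gives $\lfloor\ell/r\rfloor|\phi(0)|^2\le r4^r\sum_{s=1}^\ell|\phi(s)|^2$. ∎

The third lemma is the main step.

**Lemma 3 (no stalling).** *Fix the dimensions, a separating schedule and $\mu>0$. There are $T\ge1$ and $\delta\in(0,\frac12]$ with the following property. Take any normalized game, any equilibrium $w^*$, any $\varepsilon\le\delta$ and $h\le\varepsilon^2$, and any initial state $(w_0,u_0)$. With probability at least $\delta$, there is a time $t\le N:=\lceil T/h^2\rceil$ at which*
$$|V_t-V_0|\ge\delta V_0\qquad\text{or}\qquad\|v(z_t)\|^2+\varepsilon^{-2}\|e_t\|^2\le\mu^2V_0.\tag{7}$$

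*Proof.* Suppose not. For every large $k$, there is then a counterexample with $T=k$ and $\delta=k^{-2}$. Call its field $v_k$. After translating and scaling, $w^*=0$ and $V_0=1$. We omit the index $k$ from $h$, $\varepsilon$ and $N$. All limits are taken as $k\to\infty$, along subsequences when needed. By the Arzelà–Ascoli theorem, $v_k$ converges locally uniformly to a monotone Lipschitz field $v$.

**Step 1: the occupation measure.** Let $\tau$ be the first time at which (7) holds, capped at $N$. Then $\mathbb E\tau\ge(1-\delta)N$ and $\mathbb EV_\tau\ge(1-\delta)^2$. The points $w_t$ for $t<\tau$, and $z_t$ for $t\le\tau$, lie in a fixed ball. For a process $Y_t$, write
$$\operatorname{av}Y=\frac1{\mathbb E\tau}\,\mathbb E\sum_{t<\tau}Y_t.$$
Since $\varepsilon h^2N\to0$, summing (6) gives
$$\mathbb E\sum_{t<\tau}\Big(2h\langle v_k(w_t),w_t\rangle+\frac p{8\varepsilon}\|e_t\|^2\Big)=o(1).$$
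Both summands are nonnegative. Using also $\|w_t-z_t\|\le\|e_t\|+Ch$, we get
$$\operatorname{av}\langle v_k(w),w\rangle=o(h),\quad\operatorname{av}\|e\|=o(h),\quad\operatorname{av}\,\varepsilon^{-2}\|e\|^2=o(1),\quad\operatorname{av}\|w-z\|=O(h).\tag{8}$$

Define the probability measure $\nu_k$ by $\int f\,d\nu_k=\operatorname{av}f(w)$. Let $\nu$ be a weak limit, let $K$ be its support, and let $\Pi$ be the orthogonal projection onto $\mathcal E=\operatorname{span}K$. Since (7) fails before $\tau$, (8) implies
$$\|w\|=1\quad\text{and}\quad\|v(w)\|\ge\mu\qquad\text{for all }w\in K.\tag{9}$$

For a polynomial $f$, telescoping gives $\operatorname{av}\big(\mathbb E_tf(z_{t+1})-f(z_t)\big)=O(1/N)=o(h^2)$. By (4), the quantity being averaged equals
$$-h\langle\nabla f(w_t),v_k(w_t)\rangle+O(h\|w_t-z_t\|+h^2),$$
and there is no error term when $f$ is linear. Hence
$$\int\langle\nabla f,v_k\rangle\,d\nu_k=O(h),\qquad\int v_k\,d\nu_k=o(h).\tag{10}$$
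If $f$ vanishes on $K$, apply (10) to $fg$ for an arbitrary polynomial $g$. In the limit, $\int g\langle\nabla f,v\rangle\,d\nu=0$. Since polynomials are dense in $C(K)$,
$$f=0\text{ on }K\quad\Longrightarrow\quad\langle\nabla f,v\rangle=0\text{ on }K.\tag{11}$$
Taking $f$ linear shows that $v(K)\subset\mathcal E$.

**Step 2: the field is almost a linear rotation.** Let
$$\Sigma_k=\int ww^\top d\nu_k\ \to\ \Sigma=\int ww^\top d\nu,\qquad G_k=\int w\,v_k(w)^\top d\nu_k.$$
The range of $\Sigma$ is $\mathcal E$. Let $\Pi_k$ be the spectral projection of $\Sigma_k$ for its $\dim\mathcal E$ largest eigenvalues, and let $Q_k=I-\Pi_k$. These eigenvalues stay away from zero and the others tend to zero, so $\Pi_k\to\Pi$. We claim that there are uniformly bounded antisymmetric matrices $J_k=\Pi_kJ_k\Pi_k$ such that
$$\int\|\Pi_kv_k(w)-J_kw\|\,d\nu_k=o(h).\tag{12}$$

Consider the identity
$$\langle v_k(w),w'\rangle+\langle v_k(w'),w\rangle=\langle v_k(w),w\rangle+\langle v_k(w'),w'\rangle-\langle v_k(w)-v_k(w'),w-w'\rangle.$$
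The three inner products on the right are nonnegative by monotonicity. By (8) and (10), each has integral $o(h)$ under $\nu_k\otimes\nu_k$. The left side is therefore $o(h)$ in $L^1(\nu_k\otimes\nu_k)$. Multiplying it by $w'$ and integrating over $w'$ gives
$$\int\|\Sigma_kv_k(w)+G_kw\|\,d\nu_k=o(h).\tag{13}$$
Multiplying the vector in (13) by $w^\top$ and integrating gives
$$\Sigma_kG_k^\top+G_k\Sigma_k=o(h).\tag{14}$$
By (10) for quadratic $f$, we have $G_k+G_k^\top=O(h)$. Hence $G_k\Sigma_k-\Sigma_kG_k=O(h)$. In an eigenbasis of $\Sigma_k$, the spectral gap then shows that $\Pi_kG_kQ_k=O(h)$.

Let $\Sigma_k^\dagger$ invert $\Sigma_k$ on the range of $\Pi_k$ and vanish on its orthogonal complement. These matrices are uniformly bounded. Put $B_k=-\Sigma_k^\dagger G_k\Pi_k$. Then
$$\Pi_kv_k(w)-B_kw=\Sigma_k^\dagger\big(\Sigma_kv_k(w)+G_kw\big)-\Sigma_k^\dagger\,\Pi_kG_kQ_k\,w.$$
Both terms are $o(h)$ in $L^1(\nu_k)$, the first by (13) and the second because $\int\|Q_kw\|\,d\nu_k\to0$. Multiplying (14) by $\Sigma_k^\dagger$ on both sides gives $B_k+B_k^\top=o(h)$. Thus $J_k=(B_k-B_k^\top)/2$ satisfies (12).

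Let $J=\lim J_k$. Since $v(K)\subset\mathcal E$, (12) gives $v(w)=Jw$ on $K$.

**Step 3: every random move preserves $\mathcal E$.** By (4),
$$\mathbb E\|Q_kz^+\|^2-\|Q_kz\|^2=-2h\langle z,Q_kv_k(w)\rangle+h^2\,\mathbb E\|Q_kDv_k(w)\|^2.$$
The left side has average $o(h^2)$ by telescoping. Since $J_k$ is antisymmetric,
$$\langle z,Q_kv_k(w)\rangle=\langle w,v_k(w)\rangle-\langle w,\Pi_kv_k(w)-J_kw\rangle+\langle z-w,Q_kv_k(w)\rangle.$$
The first two terms have average $o(h)$, by (8) and (12). The third is bounded by $C\|e\|+Ch\|Q_kv_k(w)\|$. Its average is also $o(h)$, because $v(K)\subset\mathcal E$.

It follows that $\int\mathbb E\|(I-\Pi)DJw\|^2d\nu=0$. Since $K$ spans $\mathcal E$,
$$DJ\mathcal E\subset\mathcal E\qquad\text{for all }D\in\mathcal D.\tag{15}$$

**Step 4: every random move is tangent to the quadrics containing $K$.** Let $f$ be a polynomial of degree at most two that vanishes on $K$. We show that
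$$\langle\nabla f(w),DJw\rangle=0\qquad\text{for all }w\in K,\ D\in\mathcal D.\tag{16}$$

Let $R=\exp(-hJ_k)$, which is orthogonal. Put $y_t=\Pi_kz_t$ for $t\le\tau$, and $y_{t+1}=Ry_t$ for $t\ge\tau$. Define $\zeta_t$ and $\rho_t$ by
$$\zeta_t=\mathbf 1_{t<\tau}\,\Pi_k(D_t-I)v_k(w_t),\qquad R^{-1}y_{t+1}=y_t-h\zeta_t+\rho_t.$$
The $\zeta_t$ are bounded martingale differences. We have $\rho_t=0$ for $t\ge\tau$, and
$$\rho_t=h\big(J_kz_t-\Pi_kv_k(w_t)\big)+O(h^2)\qquad\text{for }t<\tau.$$
By (8) and (12), $\operatorname{av}\|\rho\|=O(h^2)$.

Fix $\alpha\in(0,1)$ and let $\ell=\lceil\alpha^2/h^2\rceil$, so that $\ell/N\to0$. The constants in the rest of this step do not depend on $\alpha$. Set $\phi_j(s)=\langle\nabla f(R^sy_j),R^s\zeta_j\rangle$. For $\ell\le t\le N$, telescoping $f(R^{t-j}y_j)$ over $j$ gives
$$f(y_t)=f(R^\ell y_{t-\ell})-Z_t+r_t,$$
where
$$Z_t=h\sum_{j=t-\ell}^{t-1}\phi_j(t-j),\qquad|r_t|\le C\sum_{j=t-\ell}^{t-1}(\|\rho_j\|+h^2).$$
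The variable $Z_t$ is a sum of $\ell$ martingale differences of size $O(h)$, so $\mathbb EZ_t^4\le C\alpha^4$. Subtracting from the telescoped identity its conditional expectation at time $t-\ell$ gives
$$\mathbb E|Z_t|\le2\,\mathbb E|f(y_t)|+2\,\mathbb E|r_t|.$$
Now $\frac1N\sum_t\mathbb E|f(y_t)|\to\int|f|\,d\nu=0$, and $\frac1N\sum_t\mathbb E|r_t|\le C\alpha^2$. By Hölder's inequality,
$$\frac1N\sum_t\mathbb EZ_t^2\le\Big(\frac1N\sum_t\mathbb E|Z_t|\Big)^{2/3}\Big(\frac1N\sum_t\mathbb EZ_t^4\Big)^{1/3}\le C\alpha^{8/3}+o(1).$$

On the other hand, $\nabla f$ is affine and $R$ is orthogonal. Each $\phi_j$ therefore has the form required in Lemma 2, with $r=d^2+d$. By orthogonality of martingale differences,
$$\frac1N\sum_t\mathbb EZ_t^2\ge\frac{h^2}N\sum_{j=\ell}^{N-\ell}\sum_{s=1}^\ell\mathbb E\phi_j(s)^2\ge\frac{c\alpha^2}N\sum_{j=\ell}^{N-\ell}\mathbb E\phi_j(0)^2.$$
Let $k\to\infty$ and use (15). We obtain
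$$\int\mathbb E\langle\nabla f(w),(D-I)Jw\rangle^2\,d\nu\le C\alpha^{2/3}.$$
Since $\alpha$ is arbitrary, the integral is zero. Together with (11), this proves (16).

**Step 5: a compact group.** Let $\mathcal I$ be the space of polynomials on $\mathcal E$ of degree at most two that vanish on $K$. By (15) and (16), the linear operator $f\mapsto\langle\nabla f,DJ\,\cdot\rangle$ maps $\mathcal I$ into itself. So do its exponentials $f\mapsto f\circ\exp(sDJ)$.

Let $\mathcal G\subset GL(\mathcal E)$ be the group generated by the maps $\exp(sDJ)$, for $s\in\mathbb R$ and $D\in\mathcal D$. By (9), $\|w\|^2-1$ belongs to $\mathcal I$. Hence $\|gw\|=1$ for all $g\in\mathcal G$ and $w\in K$. As $K$ spans $\mathcal E$, the group is bounded, and its closure is a compact group.

Using the Haar measure of this closure, define $S=\int g\Sigma g^\top dg$. This matrix is positive definite on $\mathcal E$, and we extend it by zero on $\mathcal E^\perp$. It satisfies $gSg^\top=S$ for all $g\in\mathcal G$. Differentiating along $\exp(sDJ)$, and using $DJ=\Pi DJ\Pi$, gives
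$$DJS=SJD\qquad\text{for all }D\in\mathcal D.$$
Taking the expectation over $D$ gives $JS=SJ$. Thus $W:=JS$ is antisymmetric and commutes with every $D\in\mathcal D$.

For any two players, some $D\in\mathcal D$ vanishes on the block of one and not on the block of the other, because the schedule is separating. Therefore $W$ is block diagonal. Let $\mathcal E_i\subset\mathbb R^{d_i}$ be the range of its $i$-th block, viewed as a subspace of $\mathbb R^d$, and let $\Pi^{(i)}$ be the orthogonal projection onto $\mathcal E_i$. Then $\mathcal E_i\subset\operatorname{range}W\subset\mathcal E$, and $W=\sum_i\Pi^{(i)}W\Pi^{(i)}$.

**Step 6: a single player cannot rotate.** The map $F(w)=v(w)-Jw$ is continuous and monotone. Its zero set is convex, since it equals $\{w:\langle F(w'),w'-w\rangle\ge0\text{ for all }w'\}$. This set contains $K\cup\{0\}$, so $v=J$ on a nonempty relatively open subset of $\mathcal E$.

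Each $v_k$ is the field of a game. It therefore has zero circulation along every loop on which only $w_i$ varies, and the same holds for the limit $v$. Apply this to small loops parallel to $\mathcal E_i$ inside the relatively open set above. It follows that $\Pi^{(i)}J\Pi^{(i)}$ is symmetric. It is also antisymmetric, hence zero. Consequently,
$$\operatorname{tr}(JSJ^\top)=\operatorname{tr}(J^\top W)=\sum_i\operatorname{tr}\big(\Pi^{(i)}J^\top\Pi^{(i)}W\big)=0.$$
As $S$ is positive definite on $\mathcal E$, we get $J=0$. Then $v=0$ on $K$, which contradicts (9). ∎

## B PROOFS OF THE THEOREMS

### B.1 Proof of Thm. 1

We have $H_0\ge c\Delta_0$, and (2) gives $\mathbb EH_{t+1}-\mathbb EH_t\ge c\,\mathbb E\|b_t\|^2$.

If $\xi_{i,t}=1$, then $\eta_iv_i(w_{t+1})=\beta_ib_{i,t}-b_{i,t+1}$. Since $\|w_{t+1}-w_t\|\le\|b_t\|$, this implies
$$\xi_{i,t}\|v_i(w_t)\|\le C(\|b_t\|+\|b_{t+1}\|).$$
The vector $\xi_t$ is independent of $w_t$, and $M$ is invertible. Hence $\mathbb E\|w_t\|^2\le C\,\mathbb E(\|b_t\|^2+\|b_{t+1}\|^2)$.

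From $\beta_iu_i=b_i+\eta_iv_i(w)$, we also get $H_t\le C(\|w_t\|^2+\|b_t\|^2)$. Combining these bounds gives
$$\mathbb EH_t\le C(\mathbb EH_{t+2}-\mathbb EH_t).$$
The nondecreasing sequence $\mathbb EH_t$ is therefore at least $c\rho^t\Delta_0$ for some $\rho>1$. Finally, $p\,\mathbb E\|b_t\|^2\le\mathbb E\|w_{t+1}-w_t\|^2$, so $\mathbb EH_t\le C(\mathbb E\Delta_t+\mathbb E\Delta_{t+1})$. ∎

### B.2 Proof of Thm. 2

Let
$$U=\operatorname{dist}(z,W^*)^2+\varepsilon^{-2}\|e\|^2,$$
which is the minimum of $V$ over $w^*\in W^*$. Applying (6) at the minimizer gives $\mathbb E_tU_{t+1}\le(1+C\varepsilon h^2)U_t$.

Take $T$, $\delta$ and $N$ from Lemma 3 with $\mu=\mu_0/2$. Start from any state with $U_0>0$, and let $w^*$ be the equilibrium closest to $z_0$. By scaling, assume that $U_0=V_0=1$. Let $\tau$ be the first time at which (7) holds, capped at $N$. By optional stopping,
$$\mathbb EV_\tau\le\Lambda\quad\text{and}\quad\mathbb EU_\tau\le\Lambda,\qquad\text{where }\Lambda:=(1+C\varepsilon h^2)^N\le e^{2C\varepsilon T}.$$
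By the error bound, the second alternative in (7) implies $U_t\le1/4$. Hence one of the two random variables $Y=V_\tau$ and $Y=U_\tau$ satisfies $\mathbb P(|Y-1|\ge\delta)\ge\delta/2$. In both cases $U_\tau\le Y$.

By strict concavity, there is $\gamma=\gamma(q,\delta)>0$ such that
$$y^q\le1+q(y-1)-\gamma\mathbf 1_{|y-1|\ge\delta}\qquad\text{for all }y\ge0.$$
Using Jensen's inequality between times $\tau$ and $N$, we obtain
$$\mathbb EU_N^q\le\Lambda^q\,\mathbb EY^q\le\Lambda^q\big(1+q(\Lambda-1)-\gamma\delta/2\big)\le1-\gamma\delta/4,$$
provided that $\varepsilon_0$ is small enough.

Thus $\mathbb EU_N^q\le(1-\gamma\delta/4)U_0^q$ from every state, the case $U_0=0$ being trivial. Iterating with the Markov property gives
$$\mathbb EU_t^q\le Ce^{-ch^2t}U_0^q.$$
Lemma 1 gives $\Delta_t\le8U_t$, and $u_0=0$ gives $U_0\le2\Delta_0$ for small $\varepsilon_0$. This proves the moment bound.

The series $\sum_te^{ch^2t/2}U_t^q$ has finite expectation, so $U_t$ almost surely decays geometrically. Since $\|w_{t+1}-w_t\|\le C\sqrt{U_t}$, the iterates converge at a linear rate to a point of $W^*$. ∎

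### B.3 Proof of Thm. 3

In the $k$-th epoch we have $\varepsilon=2^{-k}$ and $h=L8^{-k}/(2-\varepsilon)$. Its length $N_k$ satisfies $kL^2/4\le h^2N_k\le kL^2$. We discard finitely many epochs, so that Lemma 1 applies. Constants may depend on $L$.

Fix $w^*\in W^*$. We compute $z$, $e$ and $V$ with the current parameters, and we count each change of parameters as an additional step. Let $V^{(k)}$ be the value of $V$ at the start of epoch $k$.

**$V$ converges.** By (6), $\mathbb EV_t\le\exp(Ck2^{-k})\,\mathbb EV^{(k)}$ throughout epoch $k$. Iterating (5) shows that, at the end of the epoch,
$$\mathbb E\|e\|^2\le\big(\exp(-p\varepsilon N_k/4)+C\varepsilon^2h^2\big)\mathbb EV^{(k)}.$$
Since $u=e-hP^{-1}v(w)$, it follows that $\mathbb E\|u\|^2\le C\varepsilon^4\,\mathbb EV^{(k)}$ at that time.

The change of parameters moves $z$ by at most $\|u\|\le C\varepsilon\sqrt V$. The new vector $e$ has norm at most $\|u\|+C\varepsilon^2\sqrt V$. Therefore
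$$V^{(k+1)}\le(1+C\varepsilon)V+C\varepsilon^{-2}\|u\|^2,\tag{17}$$
where the right side is evaluated at the end of epoch $k$. Hence $\mathbb EV^{(k+1)}\le(1+Ck2^{-k})\,\mathbb EV^{(k)}$, and $\sup_k\mathbb EV^{(k)}<\infty$. The last terms in (17) then have summable expectations.

The theorem of Robbins and Siegmund (1971) states that a nonnegative adapted process with $\mathbb E_jY_{j+1}\le(1+\alpha_j)Y_j+\gamma_j$ converges almost surely to a finite limit, if $\alpha_j,\gamma_j\ge0$ are adapted and almost surely summable. By (6) and (17), it applies to $V$. Call the limit $V_\infty$.

**Some cluster point is an equilibrium.** Fix a rational $\mu>0$. Lemma 3 applies in every late epoch, so (7) occurs in that epoch with conditional probability at least $\delta$. By the conditional Borel–Cantelli lemma, it almost surely occurs in infinitely many epochs. If $V_\infty>0$, the first alternative occurs only finitely often, so the second occurs infinitely often. As $\mu$ is arbitrary,
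$$\liminf_{t\to\infty}\big(\|v(z_t)\|^2+\varepsilon^{-2}\|e_t\|^2\big)=0.$$
This also holds if $V_\infty=0$. Since $z_t$ is bounded, there is a subsequence along which $z_t\to\bar w\in W^*$ and $\|e_t\|/\varepsilon\to0$.

**The whole sequence converges.** Almost surely, $V$ converges for all $w^*$ in a countable dense subset of $W^*$. Since $\sqrt V$ is $1$-Lipschitz in $w^*$, it then converges for every $w^*\in W^*$. For $w^*=\bar w$ the limit must be zero, and $\|w_t-\bar w\|^2\le8V_t\to0$. ∎

### B.4 Proof of Thm. 4

Consider one mode $w=(x,y)$. Its field is $\sigma Jw$, where $J(x,y)=(y,-x)$. Rescaling $x$ changes $\eta_1/\eta_2$ and preserves $\eta_1\eta_2$. We may therefore assume that
$$\eta_i\sigma=\frac{(1-\beta_i)h}{p_i},\qquad\text{where }h^2=\frac{p_1p_2\,\eta^2\sigma^2}{(1-\beta_1)(1-\beta_2)}.$$
Put $a_i=-\beta_i/(1-\beta_i)$, $m_i=a_iu_i$ and $z=w-m$. Then (1) becomes
$$z^+=z-hDJw,\qquad m_i^+=\begin{cases}\beta_i\big(m_i+h(Jw)_i/p_i\big)&\text{if }\xi_i=1,\\ m_i&\text{otherwise.}\end{cases}\tag{18}$$

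Let $X=(z,m)$, where we omit $m_i\equiv0$ if $\beta_i=0$. For small $h$, the one-step matrices and their inverses are uniformly bounded. We write
$$|m|=\max_i|m_i|,\qquad r=|m|/\|z\|\in[0,\infty],\qquad\bar\beta=\max_i|\beta_i|<1.$$
A *word* is a finite sequence of values of $\xi$, each of positive probability. Since $\chi>0$, we may assume by symmetry that player 1 can move alone. Fix a word of length two in which both players move.

Steps 1 and 2 show that the momentum variable $m$ rarely dominates $z$. Steps 3 and 4 compute the exponent.

**Step 1: from any $X\ne0$, some word of length $O(\log(1/h))$ leads to $r\le1$.** Let $k$ be a large integer, to be fixed independently of $h$. Suppose that $r>1$ after every word of length at most $k+1+C_0\log(1/h)$, where $C_0$ is a large constant. The constants below do not depend on $k$.

While $r>1$, one step moves $z$ by at most $Ch|m|$ and multiplies $|m|$ by at most $1+Ch$. The fixed word of length two multiplies $|m|$ by at most $(1+\bar\beta)/2$. Repeat this word until $|m|$ has shrunk by a factor $h$. At the end we still have $\|z\|<|m|$, and the displacements of $z$ are bounded by a geometric series. Hence
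$$\|z\|\le Ch|m|\quad\text{at every state reached from }X\text{ in at most }k+1\text{ steps}.\tag{19}$$

Normalize $|m|=1$ at $X$. For small $h$, we have $|m|\le2$ at all the states in (19). Let $X'$ be $X$ or one of its successors, and let player 1 move alone $k$ times from $X'$. This leaves $w_2$, $z_2$ and $m_2$ unchanged, and it shifts $z_1$ by $-khw_2/p_1$. By (19), $|w_2|\le C/k$, and so $|m_2|\le C(1/k+h)$.

After these moves, $|m_1|\le2\bar\beta^k+Ch$. Put $\lambda=1/k+\bar\beta^k+h$. Applying (19) at the final state gives $|z_2|\le Ch\lambda$. This bound also holds at $X'$, because $z_2$ has not changed.

A step from $X$ in which player 2 moves shifts $z_2$ by $hw_1/p_2$. The bound on $z_2$ holds before and after this step, so $|w_1|\le C\lambda$ at $X$. Altogether, $1=|m|\le C\lambda$ at $X$. This is false when $k$ is large and $h$ is small.

**Step 2: $\mathbb P(r_t>2)=O(h^4)$, uniformly in $t$.** If $r\le2$, then (18) gives
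$$\frac{|m_i^+|}{\|z^+\|}\le\frac{|m_i|}{\|z\|}+Ch,$$
and the first term on the right gains a factor $\bar\beta$ when player $i$ moves. Let $\ell=\lceil h^{-1/2}\rceil$. Starting from $r\le1$, we therefore have $r\le2$ during the next $\ell$ steps. We also have $r\le1$ at any of these steps by which both players have moved.

Let $\pi_j=\mathbb P(r_{j\ell}>1)$, so that $\pi_0=0$. The word from Step 1, followed by the fixed word of length two, has probability at least $h^C$. Hence
$$\pi_{j+1}\le(1-h^C)\pi_j+2(1-p)^\ell.$$
It follows that $\pi_j\le2h^{-C}(1-p)^\ell=O(h^4)$, which proves the claim.

**Step 3: the momentum follows the gradient.** Put
$$e_i=m_i+ha_i(Jz)_i/p_i,\qquad s_t=\mathbf 1_{r_t\le2}\,\frac{|e_{1,t}|+|e_{2,t}|}{\|z_t\|}\le C.$$
Suppose that $r\le2$. By (18) and the identity $\beta_i+a_i-\beta_ia_i=0$, we have $e_i^+=\beta_ie_i$ if player $i$ moves and $e_i^+=e_i$ otherwise, in both cases up to $O(h\|e\|+h^2\|z\|)$. Thus
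$$\mathbb Es_{t+1}\le\big(1-p(1-\bar\beta)+Ch\big)\mathbb Es_t+Ch^2+C\,\mathbb P(r_t>2).$$
With Step 2, this gives $\limsup_t\mathbb Es_t=O(h^2)$.

**Step 4: averaging over the angle.** Equation (18) can be rewritten as
$$z^+=z-hDJz-h^2D\operatorname{diag}(a_2/p_2,\ a_1/p_1)\,z-hDJe.$$
Write $z=\|z\|(\cos\psi,\sin\psi)$, and note that $\mathbb E(\xi_1/p_1-\xi_2/p_2)^2=\chi/(p_1p_2)$. On the event $r_t\le2$, Taylor expansion gives
$$\mathbb E_t\log\frac{\|z_{t+1}\|}{\|z_t\|}=h^2g(\psi_t)+O(h^3+hs_t),$$
where
$$g(\psi)=\frac{1-2a_1}{2p_1}\sin^2\psi+\frac{1-2a_2}{2p_2}\cos^2\psi-\frac{\chi}{p_1p_2}\sin^2\psi\cos^2\psi.$$
On the same event, the increment of $\psi$ is $O(h)$, and its conditional mean is $h+O(h^2+hs_t)$.

Since $1-2a_i=(1+\beta_i)/(1-\beta_i)$, the mean of $g$ over the circle is $\bar g=\Gamma/(4p_1p_2)$. Choose a periodic function $F$ with $F'=\bar g-g$, and define
$$\Psi(X)=\log\max\{\|z\|,|m|/3\}+hF(\psi),$$
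with $\psi=0$ if $z=0$. Then $\Psi(X)=\log\|X\|+O(1)$, and the increments of $\Psi(X_t)$ are bounded. On the event $r_t\le2$ we have $r_{t+1}\le3$, so
$$\mathbb E_t\Psi(X_{t+1})-\Psi(X_t)=h^2\bar g+O(h^3+hs_t).$$
By Steps 2 and 3, every limit point of $t^{-1}\mathbb E\log\|X_t\|$ equals $h^2\bar g+O(h^3)$.

We now use the following result of Furstenberg and Kifer (1983). For independent, identically distributed matrices taking finitely many invertible values, and for any fixed $X_0\ne0$, the sequence $t^{-1}\log\|X_t\|$ converges almost surely to a nonrandom limit. By bounded convergence, this limit is $h^2\bar g+O(h^3)$.

It remains to pass from $X_t$ to $w_t$. On one hand, $\|w_t\|\le C\|X_t\|$. On the other hand, $u_{i,t}$ is the last displacement of player $i$, and by the Borel–Cantelli lemma it almost surely took place within the last $C\log t$ steps for all large $t$. Hence
$$\|X_t\|\le C\max_{t-C\log t\le j\le t}\|w_j\|$$
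for all large $t$. It follows that, almost surely,
$$\limsup_{t\to\infty}\frac1t\log\|w_t\|^2=2h^2\bar g+O(h^3)=\frac{\Gamma\,\eta^2\sigma^2}{2(1-\beta_1)(1-\beta_2)}+O(\eta^3\sigma^3).$$
The two consequences for $\Delta_t$ follow by summing over the finitely many modes. ∎
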